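\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\overline{\mathbf A}}
\newcommand{\bB}{\overline{\mathbf B}}
\newcommand{\bC}{\overline{\mathbf C}}
\newcommand{\qedblck}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Data-driven stabilization via Taylor's expansion:\\ a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Guo, De Persis and Tesi asserts that a sum of squares condition, built from data and a truncated Taylor model, yields a local stabilizer of an unknown system $\dot x=f(x)+g(x)u$ whenever the sampled remainders obey a known bound. This paper gives a short, elementary treatment. Evaluating each of the two design inequalities at one vector eliminates the uncertainty ellipsoid and leaves a margin that absorbs the remainder. This proves the theorem as stated when $f$ is expanded to order at least three and $g$ to order at least two. For all orders, it proves local exponential stability unless the remainder bound is attained, along one common line, at every sample with a positive multiplier. In particular, a strict bound always suffices. The exception is genuine: for every pair of orders outside the range above, the unrestricted statement is false.
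\end{abstract}

\end{frontmatter}

\section{Introduction}

When no basis functions are known for a nonlinear system, Taylor polynomials are a natural substitute. Guo, De Persis and Tesi \cite{Guo2022} enclose the Taylor coefficients that are compatible with the data in a matrix ellipsoid, and design a controller for this ellipsoid by a sum of squares (SOS) program. Their main result, \cite[Theorem 3]{Guo2022}, states that the controller locally stabilizes the original, untruncated system. That result is the subject of this paper.

\emph{Related works.} Data-driven stabilization by linearization appears in \cite{DePersis2020}, and later developments are surveyed in \cite{DePersis2023,MartinSurvey}. The proof in \cite{Guo2022} takes the ellipsoid from \cite{Bisoffi2021} and then follows the method of \cite{Bisoffi2022}: it parametrizes the ellipsoid by a matrix square root, takes a Schur complement, and applies Petersen's lemma \cite{Petersen1987}. For exactly polynomial systems, the most direct argument we know is that of \cite[Theorem 2]{GuoPoly}, which multiplies the design inequality on both sides by a matrix containing the true coefficients. We borrow this device, which is the elementary direction of the S-procedure \cite{Boyd1994}.

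These arguments show that a Lyapunov function decreases along the polynomial model, at a rate governed by a polynomial $\epsilon(x)$. In \cite{Guo2022}, $\epsilon$ vanishes at the origin, and the last step of the proof asserts that the contribution of the remainder is of still higher order. No hypothesis of the theorem ensures this. Other works deal with the remainder by including a bound on it in a different design condition \cite{Martin2022}, or by explicitly assuming that the decrease dominates it \cite{Hoyos2026}. We are not aware of an earlier proof of \cite[Theorem 3]{Guo2022} that settles this step.

\emph{Contributions.} We derive one scalar inequality (Lemma \ref{lem:key}) by evaluating two quadratic forms. No ellipsoid parametrization, Schur complement, Petersen's lemma or quantitative remainder estimate is involved. The new ingredient is a free vector $h$ in this inequality. The choice $h=0$ already gives the estimate reached in \cite{Guo2022}. A nonzero choice gives a stability margin that does not depend on $\epsilon$, so that the order of $\epsilon$ never has to be examined.

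Let $r_f,r_g\ge1$ be the truncation orders of $f$ and $g$. Theorem \ref{thm:main} proves \cite[Theorem 3]{Guo2022} without any additional hypothesis when $r_f\ge3$ and $r_g\ge2$. It also proves it for all orders, with exponential stability, unless the data are saturated in the sense of Definition \ref{def:sat}. We do not prove the unrestricted statement for the remaining orders, because it is false for each of them (Proposition \ref{prop:sharp}). The stability proof uses only Taylor's theorem with Peano's remainder and Lyapunov's direct method. The same method proves the first-order result \cite[Theorem 2]{Guo2022}, which needs no correction.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:design} proves the stabilization theorems. Section \ref{sec:roa} gives a still shorter ending, with an estimate of the region of attraction (RoA), when the remainder bound is strict. Section \ref{sec:example} presents the counterexamples and Section \ref{sec:conclusion} concludes.

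\emph{Notation.} The symbols $\succ,\succeq,\preceq$ refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. To evaluate a symmetric matrix $M$ at a vector $a$ means to form $a^\top Ma$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $x\to0$, and $c$ denotes a positive constant that may change from line to line. A polynomial matrix is SOS if it equals $Q(x)^\top Q(x)$ for a polynomial matrix $Q$; it is then positive semidefinite everywhere.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

The setting is that of \cite{Guo2022}. The unknown system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f(0)=0$, $f\in C^{r_f}$, $g\in C^{r_g}$ and $r_f,r_g\ge1$. Samples $(\dot x(t_k),x(t_k),u(t_k))$, $k=0,\dots,T-1$, are available from one or several experiments.

\begin{problem}[\emph{Validity of the design}]
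Determine when the controller computed from these samples by the method of \cite{Guo2022} makes the origin of \eqref{eq:sys} locally asymptotically stable.
\end{problem}

\subsection{Taylor's expansion}

Let $Z(x)$ list all monomials of degrees $1$ to $r_f$, and let $W(x)$ be a matrix of monomials of degrees $0$ to $r_g$, so that the Taylor polynomials of $f$ and $g$ are $AZ(x)$ and $BW(x)$. With $S=[B~~A]$,
\begin{equation}\label{eq:taylor}
\dot x=S\ell(x,u)+R(x,u),\qquad \ell(x,u)=\begin{bmatrix}W(x)u\\ Z(x)\end{bmatrix}\in\R^{n_\ell}.
\end{equation}
By Taylor's theorem,
\begin{equation}\label{eq:peano}
R(x,u)=R_f(x)+R_g(x)u,\quad R_f=o(\|x\|^{r_f}),\quad R_g=o(\|x\|^{r_g}).
\end{equation}
Write $\dot x_k,\ell_k,R_k$ for the values at the $k$th sample, so that $\dot x_k=S\ell_k+R_k$.

\begin{assumption}\label{as:bound}
A constant $\gamma$ is known such that $\|R_k\|\le\gamma$ for every $k$.
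\end{assumption}

\subsection{Over-approximation of the feasible set}

Fix $\delta>0$ and put $\mathbf A_k=\ell_k\ell_k^\top$, $\mathbf B_k=-\ell_k\dot x_k^\top$, $\mathbf C_k=\dot x_k\dot x_k^\top-\gamma^2I$. The first design step minimizes $-\log\det\bA$ over $\bA\succ0$, $\bB$ and $\tau_k\ge0$ subject to
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
-\delta I-\sum_k\tau_k\mathbf C_k & \bB^\top-\sum_k\tau_k\mathbf B_k^\top & \bB^\top\\
\bB-\sum_k\tau_k\mathbf B_k & \bA-\sum_k\tau_k\mathbf A_k & 0\\
\bB & 0 & -\bA
\end{bmatrix}\preceq0 .
\end{equation}
In Sections \ref{sec:prelim}--\ref{sec:roa}, $(\bA,\bB,\tau)$ is any feasible point, optimal or not. The next lemma is the computation behind the ellipsoidal inclusion of \cite[Section 5.1]{Bisoffi2021}, except that we keep its right-hand side.

\begin{lemma}\label{lem:data}
For all $q\in\R^n$ and $y\in\R^{n_\ell}$, the vector $d=y+\bA^{-1}\bB q$ satisfies
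\begin{equation}\label{eq:data}
d^\top\bA d-\delta\|q\|^2\le\sum_k\tau_k\big[(\dot x_k^\top q-\ell_k^\top y)^2-\gamma^2\|q\|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:lmi} at $(q,\,y,\,\bA^{-1}\bB q)$. The terms without $\tau_k$ add up to the left-hand side of \eqref{eq:data}, and the others to minus its right-hand side.
\end{proof}

\begin{definition}[\emph{Saturated data}]\label{def:sat}
The data are saturated (for the multipliers $\tau$) if there is a unit vector $e$ such that $R_k=\pm\gamma e$ for every $k$ with $\tau_k>0$.
\end{definition}

The middle diagonal block of \eqref{eq:lmi} gives $\sum_k\tau_k\ell_k\ell_k^\top\succeq\bA\succ0$, so at least $n_\ell$ multipliers are positive. Saturation therefore requires equality in Assumption \ref{as:bound} at $n_\ell$ or more samples. Any strict over-estimate $\gamma$ rules it out.

\section{Data-driven controller design}\label{sec:design}

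\subsection{First-order approximation}

We begin with \cite[Theorem 2]{Guo2022}, which shows the method in its simplest form and is not needed later. In this subsection only, the system is $\dot x=f(x,u)$ with $f\in C^1$ and $f(0,0)=0$. We write it as $\dot x=S\ell+R$ with $\ell=(u,x)$ and $R=o(\|\ell\|)$, and form \eqref{eq:lmi} with this $\ell$.

\begin{theorem}\label{thm:first}
Let Assumption \ref{as:bound} hold and set $\bC=\bB^\top\bA^{-1}\bB-\delta I$. If $w>0$, $P\succ0$ and $Y$ satisfy
\begin{equation}\label{eq:first}
\begin{bmatrix}wP-\bC&(\bB-G)^\top\\ \bB-G&-\bA\end{bmatrix}\preceq0,\qquad G=\begin{bmatrix}Y\\P\end{bmatrix},
\end{equation}
then $u=YP^{-1}x$ makes the origin locally exponentially stable.
\end{theorem}

\begin{proof}
Let $V=x^\top P^{-1}x$, $q=P^{-1}x$ and $y=S^\top q$, and note that $Gq=\ell$. Evaluating \eqref{eq:first} at $(q,-y)$ and using Lemma \ref{lem:data} gives
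\[
wV+2q^\top S\ell\le d^\top\bA d-\delta\|q\|^2\le\sum_k\tau_k\big[(R_k^\top q)^2-\gamma^2\|q\|^2\big]\le0 .
\]
Hence $\dot V=2q^\top(S\ell+R)\le-wV+o(\|x\|^2)$.
\end{proof}

\subsection{High-order approximation}

Return to \eqref{eq:sys}. Choose a $C^1$ vector $\widehat Z(x)\in\R^p$, usually made of monomials, which vanishes exactly at $x=0$ and satisfies $Z=H\widehat Z$ for a polynomial matrix $H$. Let $J=\partial\widehat Z/\partial x$. The second design step seeks a matrix $P\succ0$, a polynomial matrix $Y(x)$, an everywhere positive polynomial $\mu(x)$, and a polynomial $\epsilon(x)$ that is zero at the origin and positive elsewhere, such that
\begin{equation}\label{eq:sos}
M(x):=\begin{bmatrix}\Upsilon-\epsilon I&G^\top\\ G&\mu\bA\end{bmatrix}\ \text{ is SOS},
\end{equation}
where
\[
G=\begin{bmatrix}WY\\HP\end{bmatrix},\qquad
\Upsilon=J\bB^\top\bA^{-1}G+G^\top\bA^{-1}\bB J^\top-\mu\delta JJ^\top .
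\]
We call such a tuple $(P,Y,\mu,\epsilon)$ a solution of \eqref{eq:sos}. Given one, set
\[
v=P^{-1}\widehat Z,\qquad q=J^\top v,\qquad V=\widehat Z^\top P^{-1}\widehat Z,\qquad u=Yv .
\]
From now on $\ell$ and $R$ are evaluated along this feedback. The function $V$ is positive definite, and
\[
\ell=Gv,\qquad \dot V=2q^\top(S\ell+R).
\]

\begin{lemma}\label{lem:key}
For every solution of \eqref{eq:sos}, every $x\in\R^n$ and every $h\in\R^{n_\ell}$,
\begin{equation}\label{eq:key}
\dot V\le-\epsilon\|v\|^2+2q^\top R-2h^\top\ell
+\mu\sum_k\tau_k\big[(R_k^\top q-\ell_k^\top h)^2-\gamma^2\|q\|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $y=S^\top q+h$ and $d=y+\bA^{-1}\bB q$. Evaluating $M(x)\succeq0$ at $(v,-d)$ gives
\begin{align*}
0&\le2\ell^\top\bA^{-1}\bB q-\mu\delta\|q\|^2-\epsilon\|v\|^2-2\ell^\top d+\mu d^\top\bA d\\
&=-2q^\top S\ell-2h^\top\ell-\epsilon\|v\|^2+\mu\big(d^\top\bA d-\delta\|q\|^2\big).
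\end{align*}
Apply Lemma \ref{lem:data}, in which $\dot x_k^\top q-\ell_k^\top y=R_k^\top q-\ell_k^\top h$.
\end{proof}

The statement of \cite[Theorem 3]{Guo2022} is the following theorem with the list of cases omitted. Case (c) is the order comparison on which the proof in \cite{Guo2022} relies.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:bound} hold and let $(P,Y,\mu,\epsilon)$ be a solution of \eqref{eq:sos}. Then $u=Y(x)P^{-1}\widehat Z(x)$ makes the origin of \eqref{eq:sys} locally asymptotically stable in each of the following cases:
\begin{enumerate}
\item[(a)] the data are not saturated;
\item[(b)] $r_f\ge3$ and $r_g\ge2$;
\item[(c)] $q^\top R=o(\epsilon\|v\|^2)$.
\end{enumerate}
In case (a) the origin is locally exponentially stable.
\end{theorem}

\begin{proof}
Define
\[
N=\sum_k\tau_k(\gamma^2I-R_kR_k^\top)\succeq0,\qquad E=\sum_k\tau_k\ell_kR_k^\top,\qquad z=\ell+\mu Eq .
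\]
After expanding the squares, the last two terms of \eqref{eq:key} read $-\mu q^\top Nq-2h^\top z+\mu\sum_k\tau_k(\ell_k^\top h)^2$. Take $h=\theta z$, with a constant $\theta>0$ so small that $\theta\mu(x)\sum_k\tau_k\|\ell_k\|^2\le1$ near the origin. There we obtain
\begin{equation}\label{eq:margin}
\dot V\le-\epsilon\|v\|^2-\mu q^\top Nq-\theta\|z\|^2+2q^\top R .
\end{equation}
Case (c) follows at once. Since $q$ and $u$ are $O(\|x\|)$, \eqref{eq:peano} shows that $q^\top R$ is always $o(\|x\|^2)$, and is $o(\|x\|^4)$ in case (b).

\emph{Case (a).} For a unit vector $e$, the sum $e^\top Ne=\sum_k\tau_k(\gamma^2-(R_k^\top e)^2)$ vanishes only if $R_k=\pm\gamma e$ whenever $\tau_k>0$. Thus $N\succ0$. As $x$ is a subvector of $\ell$, we have $\|x\|\le\|z\|+\mu\|E\|\|q\|$, so \eqref{eq:margin} gives
\[
\dot V\le-c\|x\|^2+o(\|x\|^2).
\]
The stability is exponential because $\|x\|\le\|H\|\|\widehat Z\|$ and $\widehat Z=O(\|x\|)$ make $V$ comparable to $\|x\|^2$ near the origin.

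\emph{Case (b).} By (a) we may assume saturation. Then $E=\omega e^\top$ for a constant vector $\omega$, so $z=\ell+s\omega$ with a scalar $s=s(x)$. The entries of $x$ and their squares occur in $\ell$, so a constant matrix $\Pi$ satisfies $\Pi\ell=(x,\|x\|^2)$. Writing $\Pi\omega=(a,b)\in\R^n\times\R$, we get
\[
\Pi z=(x+sa,\ \|x\|^2+sb).
\]
If $b=0$, then $\|x\|^2$ is a fixed linear function of $z$. If $b\neq0$, then so is $x-\|x\|^2a/b$, whose norm is at least $\|x\|^2$ for small $x$. Either way $\|z\|\ge c\|x\|^2$ near the origin, and \eqref{eq:margin} gives $\dot V\le-c\|x\|^4+o(\|x\|^4)$.
\end{proof}

\begin{remark}[\emph{Comparison with previous proofs}]
For $h=0$, Lemma \ref{lem:key} and Assumption \ref{as:bound} give $\dot V\le-\epsilon\|v\|^2+2q^\top R$. This is the final estimate in the proof of \cite[Theorem 3]{Guo2022}, so the two evaluations replace all of its matrix analysis, including the cited ellipsoidal inclusion. The arguments of \cite[Theorems 1 and 2]{GuoPoly}, transferred to this setting, also stop at that estimate. Section \ref{sec:example} shows that it does not imply stability. In cases (a) and (b), our proof uses \eqref{eq:sos} and the positivity of $\epsilon$ only through $M(x)\succeq0$ and $\epsilon(x)\ge0$ near the origin. \qedblck
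\end{remark}

\section{Region of attraction estimation}\label{sec:roa}

If the bound in Assumption \ref{as:bound} is strict, a different choice of $h$ finishes the argument in one step.

\begin{proposition}\label{prop:roa}
Let $(P,Y,\mu,\epsilon)$ be a solution of \eqref{eq:sos}, and let $\eta>0$ satisfy $\|R_k\|+\eta\|\ell_k\|\le\gamma$ for all $k$. Then $\dot V\le-\epsilon\|v\|^2<0$ at every $x\ne0$ where $\|R\|\le\eta\|\ell\|$. Consequently, every bounded sublevel set of $V$ on which $\|R\|\le\eta\|\ell\|$ is a positively invariant subset of the RoA.
\end{proposition}

\begin{proof}
Take $h=\eta\|q\|\ell/\|\ell\|$ in \eqref{eq:key}. Every bracket is nonpositive, and $q^\top R\le\eta\|q\|\|\ell\|=h^\top\ell$. The last claim is Lyapunov's theorem.
\end{proof}

Since $R=o(\|x\|)$ and $\|\ell\|\ge\|x\|$, the condition $\|R\|\le\eta\|\ell\|$ holds near the origin. Lemmas \ref{lem:data} and \ref{lem:key} and Proposition \ref{prop:roa} thus form a complete proof of \cite[Theorem 3]{Guo2022}, for all orders, whenever $\gamma>\max_k\|R_k\|$. The pendulum study in \cite{Guo2022} is of this kind, as it takes $\gamma=2\max_k\|R_k\|$. The SOS tests for the RoA in \cite[Section 4]{Guo2022} are separate results and are not treated here.

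\section{Numerical example}\label{sec:example}

This section plays no part in the proofs above. It shows that the list of cases in Theorem \ref{thm:main} cannot be omitted, even when $(\bA,\bB,\tau)$ is optimal. Optimality is checked by the following lemma, which adapts the easy half of the Kiefer--Wolfowitz equivalence theorem \cite{Kiefer1960}.

\begin{lemma}\label{lem:opt}
Let $n=1$, $\gamma=\delta=1$ and $\Lambda=T^{-1}\sum_k\ell_k\ell_k^\top\succ0$. Suppose that, for some row vector $S_c$ and all $k$, $\dot x_k=S_c\ell_k$ and $\ell_k^\top\Lambda^{-1}\ell_k=n_\ell$. Then $\bA=\Lambda$, $\bB=-\Lambda S_c^\top$, $\tau_k=1/T$ minimizes $-\log\det\bA$ subject to \eqref{eq:lmi}.
\end{lemma}

The proof is in \ref{app:opt}.

\subsection{An unstable closed loop}

Take $r_f=r_g=1$ and the scalar system
\[
\dot x=x^2-x^3-x^4+2xu .
\]
Here $\ell=(u,xu,x)$, $S=[0~~2~~0]$ and $R=x^2-x^3-x^4$. Sample the four points $(x,u)\in\{-1,1\}^2$. At these points $R=-x$, so Assumption \ref{as:bound} holds with $\gamma=1$. With $\delta=1$, Lemma \ref{lem:opt} applies with $\Lambda=I$ and $S_c=[0~~2~~{-1}]$, and gives $\bA=I$, $\bB=-S_c^\top$. Choose
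\[
\widehat Z=x,\quad H=P=1,\quad Y=-x,\quad \mu=1+x^2,\quad \epsilon=2x^2 .
\]
Then $G=(-x,-x^2,1)$ and $\Upsilon=1+3x^2$. The value of $M(x)$ at $(a,b_1,b_2,b_3)$ is
\begin{align*}
&(1+x^2)(a^2+b_1^2+b_2^2+b_3^2)+2a(-xb_1-x^2b_2+b_3)\\
&\qquad=(a+b_3-xb_1)^2+(b_1+xb_3)^2+x^2(a-b_2)^2+b_2^2 ,
\end{align*}
so \eqref{eq:sos} holds. All hypotheses of \cite[Theorem 3]{Guo2022} are met, and $\epsilon$ vanishes to the lowest possible order. Yet the controller $u=-x^2$ gives $\dot x=x^2-3x^3-x^4$, whose origin is unstable.

\subsection{The remaining truncation orders}

\begin{proposition}\label{prop:sharp}
Let $r_f,r_g\ge1$ with $r_f\le2$ or $r_g=1$. There exist a polynomial system \eqref{eq:sys} with $n=1$ and $m=r_f+2$, data satisfying Assumption \ref{as:bound}, an optimal $(\bA,\bB,\tau)$ and a solution of \eqref{eq:sos} for which the origin of the closed loop is unstable.
\end{proposition}

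The proof is in \ref{app:sharp}.

\section{Conclusion}\label{sec:conclusion}

Two evaluations of quadratic forms reduce the design of \cite{Guo2022} to the scalar inequality \eqref{eq:key}, in which a free vector takes care of Taylor's remainder. The design is valid for all systems and all admissible data exactly when $r_f\ge3$ and $r_g\ge2$. For the other orders it can fail only on saturated data, and a strict over-estimate of the sampled remainders excludes these.

\appendix

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}

At the proposed point, the matrix in \eqref{eq:lmi} equals $-[S_c^\top~~0~~I]^\top\Lambda\,[S_c^\top~~0~~I]$, so the point is feasible. For any feasible point, Lemma \ref{lem:data} with $q=1$ and $y=S_c^\top$ gives $\sum_k\tau_k\le1$. Since $\bA\preceq\sum_k\tau_k\ell_k\ell_k^\top$, it follows that $\operatorname{tr}(\Lambda^{-1}\bA)\le n_\ell$. The eigenvalues of $\Lambda^{-1}\bA$ are positive, so the inequality of arithmetic and geometric means gives $\det\bA\le\det\Lambda$. \qed

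\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We use one classical fact, due to Jakubovi\v{c}: a real symmetric polynomial matrix in one variable that is positive semidefinite on all of $\R$ is SOS. A proof is given in \cite{Hanselka2017}.

Let $\nu=2(r_f+r_g)$, $\pi(x)=(1,x,\dots,x^{r_g})$ and $W=I_m\otimes\pi$, and denote the coordinate vectors of $\R^m$ by $e_i$. Take $\widehat Z=x$, $P=1$, $H=(1,x,\dots,x^{r_f-1})$ and
\[
Y=(1+x^2,\ 1+x^{\nu-r_g},\ 1,\dots,1)\in\R^m .
\]
Then $G$ is a column vector of degree $\nu$, and all entries of $Y(0)$ equal $1$.

\emph{The samples.} We construct $T=n_\ell=m(r_g+1)+r_f$ samples $(x_k,u_k)$, signs $\sigma_k=\pm1$ and $\lambda>0$ such that the $\ell_k$ form a basis and
\begin{equation}\label{eq:moments}
\sum_k\sigma_k\ell_k=\lambda G(0).
\end{equation}
The first $m(r_g+1)$ samples, called forced, have sign $-1$ and distinct nonzero states. These states are $1,\dots,r_f$ and further points close to $0$. The last $r_f$ samples have sign $+1$, input $0$, and states $\xi_1,\dots,\xi_{r_f}$ solving
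\[
\sum_jZ(\xi_j)=\lambda H(0)+\sum_{k\ \mathrm{forced}}Z(x_k).
\]
At $\xi=(1,\dots,r_f)$, the Jacobian of the left-hand side is a row-scaled Vandermonde matrix. If $\lambda$ and the further points are small enough, the inverse function theorem therefore gives a solution with distinct nonzero $\xi_j$.

Split the forced samples into $m$ groups of size $r_g+1$. In group $i$, set $u_k=-\lambda c_ke_i$, where $c_k=\prod_{j\neq k}x_j/(x_j-x_k)\ne0$ and $j$ runs over the group. Lagrange interpolation gives $\sum_kc_k\pi(x_k)=\pi(0)$ in each group, which completes \eqref{eq:moments}. The matrix with columns $\ell_k$ is block triangular, and its diagonal blocks are Vandermonde matrices with columns scaled by nonzero numbers. Hence the $\ell_k$ form a basis.

\emph{The system.} For $\kappa>0$, to be fixed below, define $S$ by
\[
A=0,\qquad BW(x)=\kappa\,[-1~~\ {-x^{r_g}}~~\ 1+x^{r_g}~~\ 0~\cdots~0],
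\]
so that $SG=-\kappa(x^2+x^\nu)$. Choose polynomial remainders of the form
\begin{align*}
R_f&=2\kappa x^3+O(x^\nu), & R_g&=O(x^\nu) &&\text{if } r_f\le2,\\
R_f&=O(x^\nu), & R_g&=2\kappa x^2e_3^\top+O(x^\nu) &&\text{if } r_f\ge3,\ r_g=1 .
\end{align*}
They satisfy \eqref{eq:peano}. By Hermite interpolation we can also prescribe $R_f$ at the $\xi_j$, and then $R_g$ at the forced states, so that $R_k=-\sigma_k$ for all $k$. Assumption \ref{as:bound} holds with $\gamma=1$. Under $u=Y(x)x$, the closed loop is
\[
\dot x=SG(x)\,x+R=\kappa x^3+O(x^4),
\]
whose origin is unstable.

\emph{The design conditions.} Let $\delta=1$. Since the $\ell_k$ form a basis, the hypotheses of Lemma \ref{lem:opt} hold, and we take the optimal point it provides. Then $\Upsilon=-2S_cG-\mu$. From $(S-S_c)\ell_k=\sigma_k$ and \eqref{eq:moments}, the vector $D=\Lambda(S-S_c)^\top$ satisfies
\[
D=\frac{\lambda}{T}G(0),\qquad D^\top\Lambda^{-1}D=1 .
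\]
Set $\mu=(T/\lambda)(1+x^\nu)$ and $\epsilon=x^2$. The Schur complement of $\mu\Lambda$ in $M$ is
\[
\Upsilon-\epsilon-\mu^{-1}G^\top\Lambda^{-1}G
=2\kappa(x^2+x^\nu)-x^2-\mu^{-1}(G-\mu D)^\top\Lambda^{-1}(G-\mu D).
\]
The vector $G-\mu D=G(x)-(1+x^\nu)G(0)$ vanishes at $0$ and has degree at most $\nu$. Hence
\[
\mu^{-1}(G-\mu D)^\top\Lambda^{-1}(G-\mu D)\le C\,\frac{x^2+x^{2\nu}}{1+x^\nu}\le C(x^2+x^\nu).
\]
The constant $C$ depends only on $G$, $\Lambda$, $\lambda$ and $T$, none of which depends on $\kappa$. Taking $2\kappa\ge C+1$ gives $M(x)\succeq0$ for all $x\in\R$, so $M$ is SOS by the fact quoted above. \qed

\end{document}
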